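# Optimal Dynamic Regret for Non-stationary Linear Systems without Stabilizing Controllers or State Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear quadratic Gaussian (LQG) control of a system whose dynamics, output map and noise covariance are unknown and change over time. We construct a single output-feedback controller, depending only on the cost matrices, whose expected dynamic regret is $O(\sqrt T+V_T^{2/5}T^{3/5})$ at every horizon $T$. Here $V_T$ is the total variation of the system. The rate is optimal and contains no logarithmic factor. The controller is given no stabilizing feedback, no system order, no parameter bound and no information about $V_T$. The system may be unstable, non-minimum phase and non-minimal. It has to stay in an unknown compact set of stabilizable and detectable systems with nondegenerate noise, and to vary slowly on average; jumps are allowed. In particular, drift at a small rate $\epsilon$ raises the long-run average cost by $O(\epsilon^{2/5})$. This rate was previously obtained up to powers of $\log T$, under full state observation, and with a stabilizing controller supplied at every time step.

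## 1 Introduction

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t,\qquad w_t\sim\mathcal N(0,W_t),\tag{1}$$
with hidden state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^d$ and output $y_t\in\mathbb R^p$. The controller reads $y_t$, chooses $u_t$, and pays $y_t^\top Qy_t+u_t^\top Ru_t$ for known $Q,R\succ0$. It knows neither $n$ nor the plants $\Theta_t=(A_t,B_t,C_t,W_t)$. The case $C_t=I$ is the linear quadratic regulator (LQR). Measurement noise is covered by appending it to the state.

Let $J_t^*$ be the optimal average cost of the plant frozen at $\Theta_t$. The dynamic regret and the total variation are
$$\mathcal R(T)=\sum_{t=1}^T\big(y_t^\top Qy_t+u_t^\top Ru_t-J_t^*\big),\qquad V_T=\sum_{t<T}\|\Theta_{t+1}-\Theta_t\|.$$

For the LQR, Luo, Gupta and Kolar (2022) showed that the optimal regret is $V_T^{2/5}T^{3/5}$ up to powers of $\log T$. Their algorithm receives a sequence of controllers that stabilizes the unknown time-varying system, along with several constants of the instance. In general, whoever supplies such a sequence must already be tracking the system. Moreover, the logarithms make the bound vacuous as $T\to\infty$ if the system drifts at a fixed rate, which is the usual reason for adapting. They asked for a parameter-free algorithm, and for regret of the form $\epsilon^{2/5}T+o(T)$ when $V_T=\epsilon T$.

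We remove the supplied controllers and obtain both properties, under output feedback. Our controller Uni-LQG depends only on $Q$ and $R$. For every compact set $\mathcal K$ of regular plants (Definition 1) and every $b\ge0$, there are $\epsilon_0,\bar c>0$ with the following property. If the plants stay in $\mathcal K$ and vary by at most $b+\epsilon_0(t-s)$ on every interval $[s,t]$, then
$$\mathbb E\,\mathcal R(T)\le\bar c\,\big(\sqrt T+V_T^{2/5}T^{3/5}\big)\qquad\text{for all }T.$$

The condition on intervals takes the place of the supplied controllers, and some condition of this kind is necessary (Proposition 3). The theorem concerns what feedback can achieve. Its constants are very large, and we make no claim of computational efficiency.

**Technical challenges and novelty.**

1. *Stabilization without prior bounds.* A search through ever larger controller families can destabilize a drifting plant, since larger families tolerate less drift. Our search keeps returning to each finite family with a growing noise allowance. Its failure probabilities decay faster than its transients grow.

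2. *Testing a model of the wrong order.* We estimate and test models through a closed-loop statistic that bounds the suboptimality quadratically, whatever the true order is. The tests remain valid when the loop under test is unstable.

3. *Removing the logarithms.* We use no union bound over the horizon. Each epoch needs to succeed only with constant probability. This suffices because the $f$-th epoch in a period of length $T_0$ is planned to last $T_0/f$ steps.

4. *Variation linear in $T$.* In a long epoch, a plant may oscillate faster than the tests can resolve. We therefore compare the current controller's realized cost with that of short, randomly scheduled copies of the learning procedure.

**Paper outline.** Section 2 reviews earlier work. Sections 3 and 4 contain the stationary and non-stationary preliminaries. Section 5 defines the algorithm, and Section 6 treats its estimator. Sections 7 and 8 prove the upper and lower bounds. Supporting proofs are in the appendices.

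**Notation.** Rescaling $y$ and $u$, we take $Q=I$ and $R=I$. The cost is then $|z_t|^2$, where $z_t=(y_t,u_t)$. Matrices and plants carry the Frobenius norm, and $\|Z\|_a=(\mathbb E|Z|^a)^{1/a}$ for a random variable $Z$. A matrix is *stable* if its spectral radius is below one. The symbols $\lesssim$, $O(\cdot)$ and $c>0$ stand for constants depending on $(\mathcal K,b)$. Subscripts mark further dependence.

## 2 Related Work

**Learning to control stationary systems.** Square-root regret for the LQR goes back to Abbasi-Yadkori and Szepesvári (2011); see also Mania et al. (2019) and Simchowitz and Foster (2020). Chen and Hazan (2021) dispense with an initial stabilizing controller and show that this has an exponential price. Partial observation is treated by Lale et al. (2020) and Simchowitz et al. (2020).

The closest stationary result is by Liu (2026), who obtains $O(\sqrt T)$ expected regret for output costs on a known compact family without a common stabilizer. That paper also shows that a cost on hidden states can force linear regret. It compares models through input responses and residual covariances, reduced to finitely many lags by the Cayley–Hamilton theorem. We use the same statistics, and Lemma 1 is a version of that comparison for plants of different orders.

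**Regret for time-varying systems.** Besides Luo et al. (2022), Minasyan et al. (2021) and Muthirayan et al. (2022) prove regret bounds for unknown time-varying dynamics. They allow adversarial disturbances, obtain slower rates, and assume that the system is stable or already stabilized. Viewing exploration as a costly query, as we do, appears in Minasyan et al.

**Adaptive stabilization.** Stabilization under parameter variation is classical (Middleton and Goodwin, 1988; Guo, 1990). Searching through a fixed list of controllers is due to Mårtensson (1985) and Fu and Barmish (1986), and our recovery routine builds on it. Vu and Liberzon (2011), Battistelli et al. (2013) and Yu et al. (2023) stabilize time-varying plants given a model set or candidate controllers. These works do not give optimal regret rates.

**Non-stationary bandits.** Randomly scheduled tests at many scales come from Auer et al. (2019) and Chen et al. (2019), and were brought to the LQR by Luo et al. Running short copies of a learner to expose a long one is the idea of Wei and Luo (2021).

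## 3 Preliminaries – Stationary LQG

**Definition 1.** A plant $\Theta=(A,B,C,W)$ is *regular* if $(A,B)$ is stabilizable, $(A,C)$ is detectable, $W\succ0$, and $C$ has full row rank.

The regular plants of each order form an open set. They include every stabilizable LQR with $W\succ0$. After state augmentation, they include every stabilizable and detectable LQG system with positive definite process and measurement noise.

We use the following standard facts (Anderson and Moore, 1979; Bertsekas, 2012). For $P\succeq0$ and $\Sigma\succ0$, put $K=-(I+B^\top PB)^{-1}B^\top PA$, $L=\Sigma C^\top(C\Sigma C^\top)^{-1}$, and
$$\begin{aligned}
\mathsf R_\Theta(P)&=C^\top C+K^\top K+(A+BK)^\top P(A+BK),\\
\mathsf F_\Theta(\Sigma)&=W+(A-ALC)\Sigma(A-ALC)^\top,\\
\mathsf J(\Theta,P,\Sigma)&=\operatorname{Tr}(PW)+\operatorname{Tr}\big(K^\top(I+B^\top PB)K(I-LC)\Sigma\big).
\end{aligned}$$
For a regular plant, the two Riccati maps have unique fixed points $P(\Theta),\Sigma(\Theta)$ for which $A+BK$ and $A-ALC$ are stable. These fixed points are smooth in $\Theta$. The optimal average cost is $J^*(\Theta)=\mathsf J(\Theta,P(\Theta),\Sigma(\Theta))$. It is attained, with $v_t=0$, by the controller $\mathrm{LQG}(\Theta)$:
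$$e_t=y_t-C\bar x_t,\qquad u_t=K(\bar x_t+Le_t)+v_t,\qquad \bar x_{t+1}=A(\bar x_t+Le_t)+Bu_t.\tag{2}$$
The input $v_t$ is used for exploration and is zero unless stated otherwise. Whenever a controller is switched on, its state $\bar x$ is set to zero.

Whatever plant it is connected to, (2) defines a stable causal map $U_\Theta:(e,v)\mapsto z$ with a stable causal inverse. Their state matrices are $A+BK$ and $A-ALC$. In particular, $\bar x$ is a stable filter of $z$. If $\mathrm{LQG}(\Theta')$ stabilizes $\Theta$, we write $J(\Theta,\Theta')$ for the average cost of that loop.

**Balls and signatures.** A *ball* $\mathcal B$ is a closed Euclidean ball of regular plants of one order, with rational radius and rational center $\Theta^\circ$, whose members are all stabilized by $\mathrm{LQG}(\Theta^\circ)$. Every regular plant is interior to some ball. Fix a list $\mathcal B_1,\mathcal B_2,\dots$ in which each ball of each order occurs infinitely often.

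Fix a ball, and connect $\mathrm{LQG}(\Theta^\circ)$ to a plant $\Theta$ of any order. Let $G(\Theta)=(G_i)_{i\ge0}$ be the impulse response from $v$ to $e$. If the loop is stable, let $\Gamma_i=\mathbb E\,e_{t+i}e_t^\top$ in steady state, with $v_t$ i.i.d. $\mathcal N(0,I)$. The *signature* of $\Theta$ is $m(\Theta)=(G,\Gamma)$. We use the norms
$$\|G\|_*=\sum_{i\ge0}\|G_i\|/i!,\qquad \|m\|_*=\|G\|_*+\|\Gamma\|_*.$$
Both $G$ and $m$ are locally Lipschitz where defined, because the derivatives of their $i$-th entries grow at most geometrically in $i$.

**Lemma 1 (cost of estimation error).** *Let $\mathcal K$ be a compact set of regular plants and $\mathcal B$ a ball. There is $\kappa\in(0,1]$ such that the following holds. Call $(\Theta,\Theta')\in\mathcal K\times\mathcal B$ close if $\|G(\Theta)-G(\Theta')\|_*\le2\kappa$. For every close pair, both $\mathrm{LQG}(\Theta^\circ)$ and $\mathrm{LQG}(\Theta')$ stabilize $\Theta$, and*
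$$J(\Theta,\Theta')-J^*(\Theta)\lesssim_{\mathcal B}\|m(\Theta)-m(\Theta')\|_*^2.$$

The proof is in Appendix A. The close pairs form a compact set, so these loops are uniformly stable. Define
$$D(\Theta,\Theta')=\min\{\kappa,\|m(\Theta)-m(\Theta')\|_*\}$$
for close pairs, and $D=\kappa$ for all other pairs. Since $D=\kappa$ wherever $\|G(\Theta)-G(\Theta')\|_*>\kappa$, the function $D$ is locally Lipschitz. It is therefore Lipschitz on $\mathcal K\times\mathcal B$.

## 4 Model and Preliminaries – Non-stationary LQG

The sequence $(\Theta_t)_{t\ge1}$ in (1) is fixed in advance. The initial state $x_1\sim\mathcal N(0,W_1)$ and the noises $w_t$ are independent. Put $\Delta_t=\|\Theta_{t+1}-\Theta_t\|$ and $\Delta_{[s,t]}=\sum_{i=s}^{t-1}\Delta_i$. Let $S_T$ be the number of constant pieces of the sequence on $[1,T]$.

**Assumption 1.** All $\Theta_t$ lie in a compact set $\mathcal K$ of regular plants of one order, and $\Delta_{[s,t]}\le b+\epsilon_0(t-s)$ for all $s\le t$.

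The constant $\epsilon_0=\epsilon_0(\mathcal K,b)>0$ is chosen in the proofs of Lemmas 2 and 3. The assumption allows slow drift, infrequent jumps across $\mathcal K$, and any sequence of total variation at most $b$. It is in force through Section 7.

Let $\mathcal F_t$ be generated by $z_1,\dots,z_{t-1}$ and the random choices made before $y_t$ is read. A routine *ends at time $t$* if its last step is $t-1$. All routines start at stopping times, and statements about a routine are conditional on the history at its start.

The controller gauges the size of the hidden state by
$$r_1=1,\qquad r_{t+1}=\max\{1,\ r_t-1,\ |z_t|\}.$$
Linear decay is used because the plant's exponential rates are unknown.

**Lemma 2.** *If $\epsilon_0$ is small enough, there is $\lambda\in(0,1)$ such that, under every controller and for all $s\le t$,*
$$|x_t|\lesssim\lambda^{t-s}|x_s|+\sum_{i=s}^{t-1}\lambda^{t-1-i}(|z_i|+|w_i|).\tag{3}$$
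*Given $\mathcal F_t$, the state $x_t$ is Gaussian. Its mean satisfies $|\mu_t|\lesssim r_t$, and its covariance $\Sigma_t$ is deterministic with $\|\Sigma_t\|+\|\Sigma_t^{-1}\|\lesssim1$.*

The proof is in Appendix B. The last statement also holds at stopping times. Taking the maximum of $|x_t-\mu_t|$ over a window of $N$ steps, we get
$$|y_t|\lesssim r_t+\omega\ \text{ throughout the window},\qquad\text{where }\|\omega\|_8\lesssim\sqrt{\log 2N}.\tag{4}$$

## 5 Algorithm Uni-LQG

The algorithm runs a sequence of *epochs*. An epoch consists of a *trial*, which guesses a ball and tries to control the plant with a model from it, followed by a call of Recover.

**Recovery.** Fix a sequence $\Theta^{(1)},\Theta^{(2)},\dots$ of regular plants that is dense in every order.

> **Algorithm 1: Recover.** Run stages $j=1,2,\dots$ until one succeeds.
>
> Suppose stage $j$ starts at time $s$. Its *level* $k$ is $4$ plus the exponent of the largest power of two dividing $j$. Set
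> $$s'=s+\lceil j^2r_s\rceil,\qquad\beta_t=j^2+s'-1-t,\qquad\gamma_s=1.$$
> Use the controllers $\mathrm{LQG}(\Theta^{(1)}),\dots,\mathrm{LQG}(\Theta^{(k)})$ in cyclic order. For $t=s,\dots,s'-1$, let $a_t=\gamma_t\beta_t/j$ and do the following.
>
> 1. If the current controller proposes an input with $|z_t|\le a_t$, apply it and set $\gamma_{t+1}=\max\{1,(1-1/k)\gamma_t\}$.
> 2. Otherwise raise an *alarm*: apply $u_t=0$, set $\gamma_{t+1}=k\gamma_t$, and switch to the next controller.
> 3. If $\gamma_{t+1}>j$ or $|y_t|>\beta_t$, the stage fails and ends.
>
> The stage succeeds if it reaches time $s'$ without failing.

**Lemma 3.** *Let $\epsilon_0$ be small enough. If Recover starts at time $s$, it ends at an almost surely finite time $s^+$, and*
$$\Big\|s^+-s+\max_{s\le t\le s^+}r_t\Big\|_4\lesssim r_s,\qquad\mathbb P(r_{s^+}>x)\lesssim e^{-cx}.$$
*In particular, its expected cost is $O(r_s^3)$.*

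The proof is in Appendix C.

**Probes.** A *probe* of length $\ell$ for a ball with center $\Theta^\circ$ runs $\mathrm{LQG}(\Theta^\circ)$ for $\ell$ steps, with $v_t$ i.i.d. $\mathcal N(0,I)$. It returns $\hat m=(\hat G,\hat\Gamma)$, where
$$\hat G_i=\frac1\ell\sum_te_{t+i}v_t^\top,\qquad\hat\Gamma_i=\frac1\ell\sum_te_{t+i}e_t^\top.$$
The sums run over those $t$ for which both $t$ and $t+i$ belong to the probe. A probe is *completed* if all $\ell$ of its proposed inputs are applied.

**Epochs.** An epoch has a planned length $N$ and is either *plain* or *supervised*. Its parameters are
$$h=(1+\log N)^2,\qquad H=\lfloor N^{1/8}\rfloor,\qquad q=N^{-2/3},$$
$$\delta_j=2^jN^{-1/4},\qquad\ell_j=\lceil j^8/\delta_j^2\rceil,\qquad q_j=\frac1{j^2\ell_j\sqrt N}.$$
Guesses are drawn from a fixed distribution $\pi$ of full support on the positive integers. It is specified in (7) and does not depend on the instance.

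> **Algorithm 2: Epoch$(N)$**, started at time $\tau$.
>
> 1. Draw a guess $g\sim\pi$. All probes and signatures of the trial refer to $\mathcal B_g$.
> 2. *Fit.* Run a probe of length $\lceil\sqrt N\rceil$. Choose $\hat\Theta\in\mathcal B_g$ minimizing $\|\hat m-m(\hat\Theta)\|_*$. Quit if the minimum exceeds $gN^{-1/4}$.
> 3. Repeat the following.
>    - Take one *exploitation step* with $\mathrm{LQG}(\hat\Theta)$.
>    - *Comparison (supervised epochs only).* Quit if, for some power of two $M\le H$,
>    $$\sum_{\text{exploitation steps so far}}|z_t|^2-\frac1{qH}\sum_{M\text{-challenges so far}}Y>N^{15/16}.$$
>    - Make a random *draw*, which selects at most one of the following actions.
>      - *Audit of scale $j$*, with probability $q_j$, for each $j\ge g$ with $\delta_j\le1$. Run a probe of length $\ell_j$. Quit if $\|\hat m-m(\hat\Theta)\|_*>\delta_j$.
>      - *$M$-challenge (supervised epochs only)*, with probability $q$, for each power of two $M\le H$. Run plain copies of Epoch$(M)$, each to its end, until at least $H$ steps have elapsed. Record the cost $Y$ of the first $H$ steps.
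> 4. When the trial quits or expires, call Recover.
>
> Three rules apply to the trial's own probe and exploitation steps.
>
> - *Guard.* If $r_t>h$, quit before the step. If the proposed input gives $|z_t|>h$, apply $u_t=0$ and quit.
> - *Budget.* Quit once the total cost of the probe steps exceeds $g\sqrt N$.
> - *Expiry.* The trial expires at time $\tau+N$. A challenge in progress is finished first.

The probabilities in a draw sum to at most one. The controller state is kept between consecutive exploitation steps. We call a maximal stretch of such steps a *run*.

**The schedule.** Divide time into *periods* $[T_0,2T_0)$, with $T_0=1,2,4,\dots$. Uni-LQG runs supervised epochs one after another. The $f$-th epoch to start in the period $[T_0,2T_0)$ uses $N_f=\lceil T_0/f\rceil$.

## 6 Estimation Error with Non-stationary $\Theta_t$

Probes use exploration noise of unit variance for a short time. This avoids the ill-conditioned regression caused by weak, continual exploration. Two difficulties remain: a probe may start from a state of size $h$, and its loop may be unstable.

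Both are handled by the fact that every probe has length
$$\ell\gtrsim h^4.\tag{5}$$
This is clear for the first probe. For an audit, either $\delta_j\le N^{-1/8}$ and $\ell_j\ge N^{1/4}$, or $j\gtrsim1+\log N$ and $\ell_j\ge j^8$.

**Lemma 4.** *Consider a probe of Algorithm 2 with ball $\mathcal B$, length $\ell$ and starting time $s$, where $r_s\le h$. Put $\Delta=\Delta_{[s,s+\ell-1]}$.*

*(a) Suppose that $\Theta_s$ is close to some member of $\mathcal B$ and that $\Delta\le c_{\mathcal B}$. Then the probe has expected cost $O_{\mathcal B}(\ell)$. If it is completed,*
$$\|\hat m-m(\Theta_s)\|_*\le Z+O_{\mathcal B}(\Delta),\qquad\text{where }\ \mathbb P(Z>x)\lesssim_{\mathcal B}e^{-c_{\mathcal B}x\sqrt\ell}.$$

*(b) In all cases there is $Z\ge0$ with $\mathbb EZ\lesssim_{\mathcal B}\ell^{-1/2}$ such that, if the probe is completed,*
$$D(\Theta_s,\Theta')\le\|\hat m-m(\Theta')\|_*+Z+O_{\mathcal B}(\Delta)\qquad\text{for all }\Theta'\in\mathcal B.$$

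The proof is in Appendix D. Part (a) shows that a good guess tends to pass the tests. Part (b) shows that a poor model tends to fail them, whatever the guess.

## 7 Regret Upper Bound for Uni-LQG

**Theorem 1.** *For every compact set $\mathcal K$ of regular plants of any one order and every $b\ge0$, there are $\epsilon_0,\bar c>0$ such that the following holds. Under Assumption 1, for every $T\ge1$, Uni-LQG satisfies*
$$\mathbb E\,\mathcal R(T)\le\bar c\,\min\Big\{\sqrt T+V_T^{2/5}T^{3/5},\ \ \sqrt{S_TT}\,\log^{15}(2T)\Big\}.$$
*The controller does not depend on $n$, $\mathcal K$, $b$, $T$, $V_T$ or $S_T$.*

In particular, $V_T\le\epsilon T$ gives expected regret at most $\bar c\,(\epsilon^{2/5}T+\sqrt T)$.

The next result is proved in Appendix B. Since $V_T\lesssim S_T\le T$, it shows that Theorem 1 also holds against the best causal output-feedback policy that knows the entire plant sequence.

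**Proposition 1.** *For every causal policy, every stopping time $s$ and every $H\ge1$,*
$$\mathbb E\Big[\sum_{t=s}^{s+H-1}(|z_t|^2-J_t^*)\,\Big|\,\mathcal F_s\Big]\ge-O\big(1+\Delta_{[s,s+H-1]}\big).$$

### 7.1 Regret Decomposition

Consider an epoch $\mathcal E$ that starts at time $\tau$. We use the following notation.

- $\theta$ is the smaller of $\tau+N$ and the time at which the trial ends.
- $\Delta_{\mathcal E}=\Delta_{[\tau,\theta]}$, and $S_{\mathcal E}$ is the number of nonzero terms in this sum. Thus $\Delta_{\mathcal E}\lesssim S_{\mathcal E}\le N$.
- $\mathcal X\subseteq[\tau,\theta)$ is the set of exploitation times, and $\mathcal X'$ consists of those followed by a draw. Only the last element of $\mathcal X$ can be missing from $\mathcal X'$.
- $\mathcal R(\mathcal E)$ is the regret of the epoch's steps up to an arbitrary horizon fixed by time $\tau$.

Since $J_t^*\ge0$, the regret of a step is at most its cost. We use this bound for all steps other than exploitation steps.

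**Lemma 5.** *Given the guess $g$, the following hold with constants independent of $g$ and $\pi$.*

*(a) The planned lengths of the probes have expected sum at most $4\sqrt N$. The expected number of runs is $O(\sqrt N/h^4)$.*

*(b) Each challenge has $\mathbb EY^2\lesssim H^3h^4$. The probability that some challenge ends with $r_t>x$ is $O(N^2e^{-cx})$.*

*(c) The steps of the epoch outside $\mathcal X'$ have expected total cost $O(r_\tau^3+g\sqrt N)$.*

*Proof.* There are at most $N$ draws, and $\lceil\sqrt N\rceil+\sum_jNq_j\ell_j\le4\sqrt N$. By (5), the expected number of probes is $O(\sqrt N/h^4)$. The expected number of challenges is $O(N^{1/3}\log2N)$. Every run follows a probe or a challenge, which proves (a).

In a plain trial, every step but the last has $|z_t|\le h$. By (4), the value of $r_t$ at the end of the trial has $L^4$ norm $O(r_\tau+h)$. By Lemma 3, so does the maximum of $r_t$ over the epoch, and Recover has expected cost $O(r_\tau^3+h^3)$.

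A challenge starts with $r_t\le h$. It contains at most $H$ plain epochs, whose trials take at most $2H$ steps in all. Each of these epochs after the first starts where a call of Recover ends. Hence the challenge has expected cost $O(Hh^3)$, and $\mathbb EY^2\le H^2\,\mathbb E\max_tr_t^4\lesssim H^3h^4$. A union bound over at most $NH$ calls of Recover completes (b).

By (4) and (b), the value of $r_t$ at the end of a supervised trial also has $L^4$ norm $O(r_\tau+h)$. So the trial's last step and the final Recover cost $O(r_\tau^3+h^3)$ in expectation. The remaining probe steps cost at most $g\sqrt N$. The challenges cost $O(N^{1/3}Hh^4)=O(\sqrt N)$ in expectation. ∎

### 7.2 Regret of the Exploitation Steps

Define
$$\varphi(\mathcal E)=\sqrt N\log^{15}\!\big(3+N^{1/4}\Delta_{\mathcal E}\big)+h^7\min\big\{N^{1/3}\Delta_{\mathcal E}^{2/3},\,S_{\mathcal E}\big\}.$$

**Lemma 6.** *For each $g$ there is $c_g=c_g(\mathcal K,b)\ge g$, independent of $\pi$, such that, given the guess $g$, for every $T$,*
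$$\mathbb E\sum_{t\in\mathcal X,\,t\le T}(|z_t|^2-J_t^*)\le c_g\,\mathbb E\varphi(\mathcal E).$$
*The same bound, with $c_gh^2\sqrt N$ added, holds with a maximum over $T$ inside the expectation.*

*Proof.* **Step 1: reduction to the model error.** Put $D_t=D(\Theta_t,\hat\Theta)$ and $\chi_t=\min\{1,2-2D_t/\kappa\}\in[0,1]$. Let $\xi_t=(x_t,\bar x_t)$.

If $\chi_t>0$, the frozen loop of $\Theta_t$ and $\mathrm{LQG}(\hat\Theta)$ is stable. Let $\Pi_t\succeq0$ be $\chi_t$ times the matrix of its quadratic relative value function. Otherwise let $\Pi_t=0$. Then $\Pi_t$ is a bounded Lipschitz function of $\Theta_t$, uniformly in $\hat\Theta$.

For $t\in\mathcal X$, let $\tilde z_t$ and $\tilde\xi_{t+1}$ be the values produced by the proposed input. The guard can only lower the cost of the step. The Bellman equation of the frozen loop therefore gives
$$|z_t|^2-J_t^*\le\chi_t\big(J(\Theta_t,\hat\Theta)-J_t^*\big)+(1-\chi_t)|\tilde z_t|^2+\xi_t^\top\Pi_t\xi_t-\tilde\xi_{t+1}^\top\Pi_t\tilde\xi_{t+1}+\eta_t.$$
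The first term is read as zero if $\chi_t=0$. The last term $\eta_t$ is $\tilde\xi_{t+1}^\top\Pi_t\tilde\xi_{t+1}$ minus its mean given $\mathcal F_t$ and $x_1,\dots,x_t$.

The event $\{t\in\mathcal X\}$ lies in $\mathcal F_t$. On it, $r_t\le h$ and $|\bar x_t|\lesssim_gh$, so $\mathbb E[|\xi_t|^4\mid\mathcal F_t]\lesssim_gh^4$ by Lemma 2. Thus the partial sums of the $\eta_t$ form a martingale with variance $O_g(Nh^4)$. By Doob's inequality, its maximum has expectation $O_g(h^2\sqrt N)$.

Within a run, the quadratic terms telescope. What remains is at most $O_g(|\xi_t|^2)$ for the first step and $O_g(\Delta_{t-1}|\xi_t|^2)$ for each later step. By Lemmas 1 and 5(a), every partial sum of the regret is at most the martingale plus one nonnegative variable, whose expectation is $O_g(1)$ times
$$\sqrt N+h^2\,\mathbb E\Delta_{\mathcal E}+\mathbb E\sum_{t\in\mathcal X}\big(D_t^2+h^2\mathbf 1\{D_t>\kappa/2\}\big).\tag{6}$$
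The first two terms are $O(\mathbb E\varphi)$, since $\Delta_{\mathcal E}\lesssim S_{\mathcal E}\le N$.

**Step 2: the audits limit the model error.** Let $a\ge1$ be a large constant depending on $g$. For $j\ge g$, put $t\in\mathcal X$ in *class $j$* if $a\delta_j<D_t\le2a\delta_j$. A nonempty class has $\delta_j\le1$.

If a step of class $j$ has $D_t>\kappa/2$, then $h\lesssim_gj^2$. So each step of class $j$ contributes $O_g(j^4\delta_j^2)$ to the sum in (6). Steps in no class have $D_t\le a2^gN^{-1/4}$ and contribute $O_g(\sqrt N)$ together.

Call a step $t$ of class $j$ *calm* if $\Delta_{[t,t+\ell_j]}\le\delta_j$. Suppose an audit of scale $j$ follows a calm step, is completed, and passes. Lemma 4(b) then gives $D_t\le Z+O_g(\delta_j)$, where $\mathbb EZ\lesssim_g\delta_j$. For $a$ large, this has probability at most $1/2$.

Each calm step of class $j$ is therefore the last exploitation step with conditional probability at least $q_j/2$. The expected number of such steps is at most $(2/q_j)\,\mathbb P(\text{class }j\ne\emptyset)$. Their expected contribution is
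$$O_g(j^{14}\sqrt N)\,\mathbb P(\text{class }j\ne\emptyset).$$
If class $j$ is nonempty, the fit test was passed. Lemma 4(b) for the first probe then gives
$$2^j\le N^{1/4}D_t\lesssim_g1+N^{1/4}(\Delta_{\mathcal E}+Z_0),\qquad\text{where }\mathbb E\,N^{1/4}Z_0\lesssim_g1.$$
Summing over $j$ bounds the contribution of all calm steps by $O_g(\sqrt N)\,\mathbb E\log^{15}(3+N^{1/4}\Delta_{\mathcal E})$.

Finally, the number of steps of class $j$ that are not calm is at most
$$\ell_j+\min\{N,\ \ell_j\Delta_{\mathcal E}/\delta_j,\ \ell_jS_{\mathcal E}\}.$$
Here the first term counts the steps with $t+\ell_j>\theta$. These steps contribute $O_g(j^{12})\big(1+\min\{N\delta_j^2,\Delta_{\mathcal E}/\delta_j,S_{\mathcal E}\}\big)$. Since $\min\{N\delta^2,\Delta/\delta\}\le N^{1/3}\Delta^{2/3}$, the sum over $j\le\frac14\log_2N$ is $O_g(\varphi)$. ∎

**The choice of $\pi$.** Exhaust the regular plants of each order by compact sets. This gives a sequence $(\mathcal K_i,b_i)$ such that every pair $(\mathcal K,b)$ satisfies $\mathcal K\subseteq\mathcal K_i$ and $b\le b_i$ for some $i$. Neither $\epsilon_0$ nor $c_g$ depends on $\pi$, so we may define
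$$\pi_g\ \propto\ 2^{-g}\Big(\max_{i\le g}c_g(\mathcal K_i,b_i)\Big)^{-3}.\tag{7}$$
It suffices to prove Theorem 1 when $(\mathcal K,b)$ belongs to this sequence. Then $\sum_g\pi_gc_g^3<\infty$. Lemmas 5 and 6 give, for both kinds of epoch,
$$\mathbb E\,\mathcal R(\mathcal E)\lesssim r_\tau^3+\mathbb E[c_g\varphi(\mathcal E)].\tag{8}$$

### 7.3 Bounding the Number of Epochs

Given a constant $N_0$, call an epoch *productive* if $\theta=\tau+N$, or $\Delta_{\mathcal E}>N^{-1/4}$, or $N<N_0$. Whether an epoch is productive is determined by the end of its trial.

**Lemma 7.** *There are $N_0$ and $\rho>0$ with the following property. Suppose a call of Recover is followed by Epoch$(N)$, with $N$ fixed in advance. Given the history at the start of that call, the epoch is productive with probability at least $\rho$.*

*Proof.* We may take $N$ large. By Lemma 3, $r_\tau\le h^{2/3}$ with probability at least $1/2$. Condition on $\mathcal F_\tau$ and assume this event.

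Freeze the plant just before its variation since time $\tau$ first exceeds $N^{-1/4}$. The original and frozen systems have the same history up to that time. It therefore suffices to show that the trial expires with constant probability when the total variation after $\tau$ is at most $N^{-1/4}$.

Cover $\mathcal K$ by finitely many balls, and let $\mathcal B$ be one that contains $\Theta_\tau$. Condition on a guess $g$ with $\mathcal B_g=\mathcal B$. We choose $g$ large in terms of $\mathcal B$, and then $N_0$ large in terms of $g$. Lemma 4(a) then applies to every probe. There are five ways to quit.

*Fit and budget.* By Lemmas 4(a) and 5(a) and Markov's inequality, outside an event of probability $O_{\mathcal B}(1/g)$ the budget is respected and the first probe, if completed, has $\|\hat m-m(\Theta_\tau)\|_*\le gN^{-1/4}$. The fit test then passes, and
$$\|m(\hat\Theta)-m(\Theta_\tau)\|_*\le2gN^{-1/4}.$$
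In particular, for large $N$ both controllers of the trial give uniformly exponentially stable loops along the plant sequence.

*Audits.* For large $g$, an audit of scale $j\ge g$ can now reject only if its variable $Z$ exceeds $\delta_j/2$. This has probability $O_{\mathcal B}(e^{-c_{\mathcal B}j^4})$. The expected number of such audits is at most $Nq_j\le4^j$. Choose $g$ so large that the failure probabilities so far sum to at most $1/4$.

*Guard.* Note that $h^{2/3}\ge\log^{4/3}N$. By Lemmas 2 and 5(b), the following hold with probability $1-o(1)$ as $N\to\infty$:

- all $w_t$ and $v_t$ in $[\tau,\tau+N)$ have norm at most $h^{2/3}$;
- at time $\tau$ and at the end of each challenge, $r_t\le h^{2/3}$ and $|x_t|\lesssim h^{2/3}$.

By (5), a probe multiplies the effect of its initial state by $o(1)$. Every run follows a probe or a challenge. By induction, all signals in probes and runs are $O_{\mathcal B}(h^{2/3})$. This is below $h$ for large $N$.

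*Comparison.* Fix $M$. For $t\in\mathcal X'$, let $I_t$ indicate that an $M$-challenge follows step $t$, and let $Y_t$ be its recorded cost. Let $\bar Y_t$ be the mean of $Y_t$ given the history before the draw and given $I_t=1$. Up to a final term of at most $h^2$, the test statistic is a partial sum over $\mathcal X'$ of
$$\big(|z_t|^2-J_t^*\big)+\Big(J_t^*-\frac{\bar Y_t}H\Big)+\Big(\frac{\bar Y_t}H-\frac{I_tY_t}{qH}\Big).$$
By Lemma 6, the largest partial sum of the first terms has expectation $O_g(h^2\sqrt N)$. By Proposition 1, each second term is at most $O(1/H)$, so their partial sums are at most $O(N^{7/8})$. The third terms are martingale differences in the order of the draws. By Lemma 5(b), their total variance is $O(NHh^4/q)=O(N^{43/24}h^4)$.

By the inequalities of Doob and Markov, the statistic ever exceeds $N^{15/16}$ with probability $O_g(h^2N^{-1/24})$. This is still $o(1)$ after a union bound over $M$.

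Given $g$, the trial thus expires with probability at least $1/2$. Take $\rho$ to be the least value of $\pi_g/4$ over the finitely many guesses used. ∎

**Lemma 8.** *(a) An $M$-challenge that follows step $t$ contains $O(H/M+M^{1/4}\Delta_{[t,t+H]})$ epochs in expectation.*

*(b) Let $\Lambda\ge1$. Suppose that $\Delta_{[T_0,3T_0]}\lesssim\Lambda^{5/4}T_0^{-1/4}$, or that the plant changes at most $\Lambda$ times in $[T_0,3T_0]$. Then the expected number of supervised epochs starting in $[T_0,2T_0)$ is $O(\Lambda)$.*

*Proof.* Let $E$ be the number of epochs in question. For the analysis, continue the sequence of epochs forever with the same rule for their planned lengths. Let $\sigma_f$ indicate that the $f$-th epoch is productive. For $f\ge2$, Lemma 7 shows that $\sigma_f$ has mean at least $\rho$ given the history at the end of trial $f-1$.

(a) That history determines the event $\{E\ge f-1\}$. Hence
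$$\rho\,\mathbb EE\le\mathbb E\sum_{f=2}^{E+1}\sigma_f\le2+\mathbb E\sum_{f<E}\sigma_f\le2+\frac{N_0H}M+M^{1/4}\Delta_{[t,t+H]}.$$

(b) We have $E\le T_0$, so $T_0/f\le N_f\le2T_0/f$ for $f\le E$. Split $\sum_{\Lambda<f<E}\sigma_f/f$ according to the reason for productivity.

- Expired trials contribute at most $1$, because $1/f\le N_f/T_0$ and they fit inside the period.
- Epochs with $N_f<N_0$ contribute at most $1+\log N_0$.
- Under either hypothesis, $O(\Lambda)$ epochs with $f>\Lambda$ have $\Delta_{\mathcal E}>N_f^{-1/4}$. They contribute $O(1)$.

So the sum never exceeds a constant $c_1$. Choose an integer $a$ with $\rho\log(a/2)\ge c_1+1$, and let $i\ge\Lambda$ be an integer. If $E>ai$, then $\sum_{i<f\le ai}\sigma_f/f$ falls short of the sum of its conditional means by at least $1$. Azuma's inequality and $\sum_{f>i}f^{-2}\le1/i$ give $\mathbb P(E>ai)\le e^{-i/2}$. ∎

### 7.4 A Second Bound for Long Epochs

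The factor $h^7$ in $\varphi$ is too large when $V_T$ is nearly linear in $T$ and $N$ is large. The challenges give another bound for this case.

**Lemma 9.** *For a supervised epoch and every power of two $M\le H$,*
$$\mathbb E\,\mathcal R(\mathcal E)\lesssim r_\tau^3+N^{15/16}+\mathbb E\Big[\frac{\theta-\tau}{\sqrt M}+M^{3/4}\Delta_{\mathcal E}\Big].$$

*Proof.* Consider a plain epoch $\mathcal E'$ with planned length $M$, start $\tau'$ and guess $g'$. With $x=M^{1/4}\Delta_{\mathcal E'}$, we have $\varphi(\mathcal E')\lesssim\sqrt M(1+x^{2/3})$ and $c_{g'}x^{2/3}\le c_{g'}^3+x$. By (8),
$$\mathbb E\,\mathcal R(\mathcal E')\lesssim r_{\tau'}^3+\sqrt M+M^{3/4}\,\mathbb E\Delta_{\mathcal E'}.$$
Sum this over an $M$-challenge, using Lemmas 3 and 8(a). In the notation of the proof of Lemma 7,
$$\frac{\bar Y_t}H-\frac1H\sum_{i=1}^HJ^*_{t+i}\ \lesssim\ \frac{h^3}H+\frac1{\sqrt M}+\frac{M^{3/4}\Delta_{[t,t+2H]}}H.\tag{9}$$

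Below, sums run over the $t\in\mathcal X'$ up to the horizon. The comparison was passed at the last such time. Hence $\sum|z_t|^2\le N^{15/16}+\sum I_tY_t/(qH)$, and
$$\mathbb E\sum(|z_t|^2-J_t^*)\le N^{15/16}+\mathbb E\sum(\bar Y_t/H-J_t^*).$$
On each run, the differences $H^{-1}\sum_{i=1}^HJ^*_{t+i}-J_t^*$ telescope to $O(H)$. By Lemma 5(a), they contribute $O(N^{5/8})$ in expectation.

Next, $\sum\Delta_{[t,t+2H]}/H\lesssim\Delta_{\mathcal E}+H$. So the right side of (9) sums to $O\big(N^{15/16}+(\theta-\tau)/\sqrt M+M^{3/4}\Delta_{\mathcal E}\big)$. Lemma 5(c) covers the remaining steps. ∎

### 7.5 Proof of Theorem 1

We may assume that the plant is constant after time $T$. Fix a period with $T_0\le T$, and put
$$V_0=\Delta_{[T_0,3T_0]},\qquad\Lambda=\min\{T_0,\ 1+V_0^{4/5}T_0^{1/5}\}.$$
Let $M$ be the largest power of two not exceeding $T_0/\Lambda$. Since $V_0\lesssim T_0$,
$$V_0\lesssim\Lambda^{5/4}T_0^{-1/4}\le T_0M^{-5/4},\qquad T_0/\sqrt M\lesssim\sqrt{\Lambda T_0}.$$

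Let $\mathcal E_1,\dots,\mathcal E_E$ be the supervised epochs starting in this period, and let $g_f$ be their guesses. Then $\sum_f\Delta_{\mathcal E_f}\le V_0$, and $\mathbb EE\lesssim\Lambda$ by Lemma 8(b). Each guess is independent of the past. By Jensen's inequality, for fixed $0<\alpha<1$,
$$\mathbb E\sum_{f\le E}c_{g_f}^3N_f^\alpha\lesssim T_0^\alpha\Lambda^{1-\alpha}.\tag{10}$$
We show that, apart from the terms $r_\tau^3$, these epochs have expected regret $O(\sqrt{\Lambda T_0})$.

*Epochs with $N_f\ge M^8$.* Here $H\ge M$ and $f\le2T_0/M^8$. Lemma 9 bounds their total by a constant times
$$T_0^{15/16}(T_0/M^8)^{1/16}+\frac{T_0}{\sqrt M}+M^{3/4}V_0\ \lesssim\ \frac{T_0}{\sqrt M}.$$

*Epochs with $N_f<M^8$.* We use (8). The first term of $\varphi$ is $O(\sqrt N+N^{11/20}\Delta_{\mathcal E}^{1/5})$. By Hölder's inequality and (10), it contributes at most a constant times
$$\sqrt{\Lambda T_0}+V_0^{1/5}\big(T_0^{11/16}\Lambda^{5/16}\big)^{4/5}\lesssim\sqrt{\Lambda T_0}.$$
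For the second term of $\varphi$, we have $h^7\lesssim\log^{14}(2M)$. Also, the $N_f$ with $T_0/M^8<f\le T_0$ sum to $O(T_0\log2M)$. By Hölder's inequality and $\sum_g\pi_gc_g^3<\infty$, this term contributes at most a constant times
$$V_0^{2/3}T_0^{1/3}\log^{15}(2M)\lesssim T_0M^{-5/6}\log^{15}(2M)\lesssim T_0/\sqrt M.$$

By Lemma 3, the terms $r_\tau^3$ of all periods have expected sum at most a constant times the expected number of epochs. This is $O(\sum_{T_0}\Lambda)$, and $\Lambda\le\sqrt{\Lambda T_0}$. Finally, $\sqrt{\Lambda T_0}\le\sqrt{T_0}+V_T^{2/5}T_0^{3/5}$. Summing over the powers of two $T_0\le T$ proves the first bound.

For the second bound, take $\Lambda=\min\{T_0,S_T\}$. Lemma 8(b) and $E\le T_0$ again give $\mathbb EE\lesssim\Lambda$ and (10). Apply (8) to every epoch. Since $S_{\mathcal E}\le N$,
$$\varphi(\mathcal E)\lesssim\sqrt N\log^{15}(2T)+\sqrt{NS_{\mathcal E}}\,\log^{14}(2T).$$
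By (10), the Cauchy–Schwarz inequality and $\sum_{f\le T_0}N_f\lesssim T_0\log2T$, the period contributes $O(\sqrt{S_TT_0}\log^{15}(2T))$. Summing over periods completes the proof. ∎

## 8 Regret Lower Bounds

The rate of Theorem 1 is optimal even for stable, fully observed scalar plants. This lower bound is due to Luo et al. (2022), who built on Cassel et al. (2020). We give a short proof in a form that fits Assumption 1.

**Proposition 2.** *Let $1\le N\le T$ and $\delta=(50N)^{-1/4}$. Take $A_t=\frac12$ and $C_t=W_t=1$. Let $B_t=\pm\delta$, with independent uniform signs on consecutive blocks of $N$ steps. Then every controller has $\mathbb E\,\mathcal R(T)\ge T/(710\sqrt N)-2$.*

These sequences have $V_T\le TN^{-5/4}$ and $\Delta_{[s,t]}\le1+N^{-5/4}(t-s)$. They are constant on $[1,T]$ if $N=T$. For a budget $V\le\epsilon_0T$, the choice $N=\min\{T,\lceil(T/V)^{4/5}\rceil\}$ gives $\Omega(\sqrt T+V^{2/5}T^{3/5})$. For $S\le\epsilon_0T$ pieces, the choice $N=\lceil T/S\rceil$ gives $\Omega(\sqrt{ST})$.

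*Proof.* Assume that the expected cost is finite. Both signs have the same Riccati solution $P=J^*\in[1,\frac43]$. The optimal gains $K_t$ have opposite signs in the two cases, with $0.4\delta\le|K_t|\le\frac23\delta$ and $|A_t+B_tK_t|\le\frac12$.

Put $\varrho_t=\mathbb E(u_t-K_tx_t)^2$ and $\varrho=\sum_{t\le T}\varrho_t$. Then $\mathbb Ex_{t+1}^2\le\frac12\mathbb Ex_t^2+2\delta^2\varrho_t+1$. Hence $\mathbb Ex_{T+1}^2\le2+2\delta^2\varrho$ and $\sum_t\mathbb Eu_t^2\le3\varrho+2\delta^2T$. Completing the square,
$$\mathbb E\,\mathcal R(T)=(1+\delta^2P)\varrho+P-P\,\mathbb Ex_{T+1}^2\ge\varrho/2-2.$$
It suffices to show $\varrho\ge\delta^2T/50$, so assume $\varrho\le\delta^2T$.

Let $\bar s_t$ be the posterior mean of the current sign when $u_t$ is chosen. The mutual information between that sign and the data is at most $\frac{\delta^2}2\sum\mathbb Eu_i^2$, summed over its block. Pinsker's inequality gives $\sum_t\mathbb E\bar s_t^2\le N\delta^2\cdot5\delta^2T=T/10$. Since $\mathbb P(|x_t|\ge\frac12)\ge0.6$,
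$$\varrho\ge0.16\,\delta^2\sum_t\mathbb E\big[x_t^2(1-\bar s_t^2)\big]\ge0.04\,\delta^2(0.6T-0.1T)=\delta^2T/50.\qquad∎$$

**Necessity of a local condition.** Without supplied controllers, a small total variation is not enough.

**Proposition 3.** *For every controller and every $T\ge2$, there is a scalar sequence with $A_t\in\{-2,2\}$, $B_t=C_t=W_t=1$ and $V_T\le4\log_2T$ on which $\mathbb E\,\mathcal R(T)\ge T^2-5T$.*

*Proof.* Draw independent uniform signs for the first $k=\lceil\log_2T\rceil$ steps, and keep $A_t$ constant afterwards. For $t\le k$, the sign of $A_t$ is independent of $(x_t,u_t)$, so $\mathbb Ex_{t+1}^2\ge4\,\mathbb Ex_t^2$. Thus $\mathbb Ex_{k+1}^2\ge T^2$, while $J_t^*=2+\sqrt5<5$. ∎

## 9 Concluding Thoughts

For slowly varying linear Gaussian systems, knowledge of a stabilizing controller, the state, the order or the drift rate does not change the minimax rate $\sqrt T+V_T^{2/5}T^{3/5}$. One controller attains it without any of them.

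**Open questions.** Our constants come from a dense search and from random guessing, and $\pi$ is defined through constants of the analysis. Some exponential price is unavoidable, in the dimension by Chen and Hazan (2021) and in $b$ by the proof of Proposition 3. It would be valuable to confine that price to lower-order terms and to find an efficient algorithm. We have not optimized the logarithms in the switching bound. Non-Gaussian noise and plants that react to the controller are also not covered.

## Appendix A: Proof of Lemma 1

Write $U=U_{\Theta^\circ}$. We work in the coordinates $(e,v)=U^{-1}z$, which are the Youla coordinates used in closed-loop identification (Hansen et al., 1989). Constants may depend on $\mathcal B$, and primes refer to $\Theta'$.

**Step 1: stability.** Suppose $G(\Theta)=G(\Theta')$. Since $U$ is a bijection of sequences, the two plants have the same noise-free input-output pairs from rest. They therefore have the same transfer function.

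By the Kalman decomposition, a controller stabilizes a stabilizable and detectable plant exactly when it stabilizes a minimal realization of it. Both controllers in the lemma stabilize $\Theta'$, so both stabilize $\Theta$. Stability is an open condition, $G$ is continuous, and $\mathcal K\times\mathcal B$ is compact. This gives $\kappa$.

**Step 2: from the signature to the frequency response.** Fix a close pair and put $\varepsilon=\|m(\Theta)-m(\Theta')\|_*$.

Consider a matrix sequence $X_i=X_{\rm out}F^iX_{\rm in}$, where $F$ is $k\times k$ with spectral radius at most $\lambda<1$. By Cayley–Hamilton, $\det(I-\zeta F)\sum_iX_i\zeta^i$ is a polynomial of degree less than $k$. The coefficient sequences of $\det(I-\zeta F)$ and of its reciprocal have $\ell^1$ norms at most $2^k$ and $(1-\lambda)^{-k}$. Hence
$$\sum_{i\ge0}\|X_i\|\le\Big(\frac2{1-\lambda}\Big)^k\sum_{i<k}\|X_i\|.$$
This applies, uniformly over close pairs, to $G_{i+1}-G'_{i+1}$ and to $\Gamma_i-\Gamma_i'$. Regard $G$ as a transfer function and $\Gamma$ as a spectral density on the unit circle. Then $\|G-G'\|_\infty+\|\Gamma-\Gamma'\|_\infty\lesssim\varepsilon$.

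In our coordinates the plant reads $e=Gv+\nu$, where $\nu=G^ww$ for a stable transfer function $G^w$. The spectral density of $\nu$ is $\Phi=G^wW(G^w)^*=\Gamma-GG^*$. So $\|\Phi-\Phi'\|_\infty\lesssim\varepsilon$.

Moreover, $\Phi\succeq cI$. To see this, fix $|\zeta|=1$ and $e\in\mathbb C^p$. Put $(y,u)=U(\zeta)(e,0)$, choose $x$ with $Cx=y$, and set $w=(\zeta I-A)x-Bu$. These are the amplitudes of a sinusoidal solution of the stable loop, so $G^w(\zeta)w=e$. Thus $G^w(\zeta)$ is onto, and compactness gives the uniform bound.

**Step 3: perturbation.** For $\Psi$ in the Hardy space $H^2$ of causal filters, define
$$f_\Theta(\Psi)=\Big\|U\begin{pmatrix}I+G\Psi\\ \Psi\end{pmatrix}\Phi^{1/2}\Big\|_{L^2}^2.$$
This is the average cost of the rule $v=\Psi\nu$. It is uniformly strongly convex, because $U^{-1}$ is bounded and $\Phi\succeq cI$.

Let $[X\ \ Y]$ be the last block row of $U_{\Theta'}^{-1}U$. The controller $\mathrm{LQG}(\Theta')$, with exploration input $v'$, imposes $v'=Xe+Yv=(Y+XG)v+X\nu$. The constant term of $Y+XG$ is $I$. Its inverse is the closed-loop map $v'\mapsto z\mapsto v$, which is uniformly stable by Step 1. Setting $v'=0$ gives
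$$J(\Theta,\Theta')=f_\Theta(\Psi),\qquad\Psi=-(Y+XG)^{-1}X.$$
Likewise $J^*(\Theta')=f_{\Theta'}(\Psi')$ with $\Psi'=-(Y+XG')^{-1}X$. The resolvent identity gives $\|\Psi-\Psi'\|_\infty\lesssim\varepsilon$.

We have $\min f_\Theta=J^*(\Theta)$. Indeed, the same computation for $\mathrm{LQG}(\Theta)$ shows that $f_\Theta$ takes this value. Conversely, a controller that knows $\Theta$ can compute $\nu=e-Gv$ and implement any finite impulse response $\Psi$, and such filters are dense in $H^2$. The same holds for $\Theta'$, so $\nabla f_{\Theta'}(\Psi')=0$.

The gradient $\nabla f_\Theta(\Psi)$ is the projection onto $H^2$ of
$$2\begin{pmatrix}G\\ I\end{pmatrix}^{\!*}U^*U\begin{pmatrix}I+G\Psi\\ \Psi\end{pmatrix}\Phi.$$
Each factor is bounded and lies within $O(\varepsilon)$ of its primed version in the supremum norm. Hence $\|\nabla f_\Theta(\Psi)\|\lesssim\varepsilon$. Strong convexity gives $f_\Theta(\Psi)-\min f_\Theta\lesssim\varepsilon^2$. ∎

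## Appendix B: Proofs of Lemma 2 and Proposition 1

We begin with the standard argument for slowly varying systems (Desoer, 1970). Let $F(\Theta)$ be either $A+BK$ or $A-ALC$, with the stationary gains of $\Theta$. The solution $X(\Theta)\succeq I$ of $X=F^\top XF+I$ is bounded and Lipschitz on $\mathcal K$. So
$$F(\Theta_t)^\top X(\Theta_{t+1})F(\Theta_t)\preceq(1-c)\,e^{O(\Delta_t)}X(\Theta_t).$$
For small $\epsilon_0$, Assumption 1 then gives $\|F(\Theta_{t-1})\cdots F(\Theta_s)\|\lesssim\lambda^{t-s}$ for some $\lambda<1$.

**Proof of Lemma 2.** Take $F=A-ALC$, and write (1) as
$$x_{t+1}=F(\Theta_t)x_t+A_tL(\Theta_t)y_t+B_tu_t+w_t.$$
This proves (3). Dropping $w_t$ from this recursion gives an observer with bounded error covariance.

By the Kalman filter, $x_t$ is Gaussian given $\mathcal F_t$, and $\Sigma_{t+1}=\mathsf F_{\Theta_t}(\Sigma_t)\succeq W_t$. The observer above shows that $\Sigma_t$ is bounded. So the Kalman gains $L_t$ are bounded too.

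With $\tilde F_t=A_t-A_tL_tC_t$, we have $\tilde F_t\Sigma_t\tilde F_t^\top=\Sigma_{t+1}-W_t\preceq(1-c)\Sigma_{t+1}$. Products of the $\tilde F_t$ therefore decay geometrically. Since $\mu_{t+1}=\tilde F_t\mu_t+A_tL_ty_t+B_tu_t$ and $|z_i|\le r_t+t-1-i$ for $i<t$, we obtain $|\mu_t|\lesssim r_t$. ∎

**Proof of Proposition 1.** Put $P_{s+H}=0$ and $P_t=\mathsf R_{\Theta_t}(P_{t+1})$. By the separation theorem, the least conditional expected cost of these $H$ steps is
$$\mathbb E[x_s^\top P_sx_s\mid\mathcal F_s]+\sum_{t=s}^{s+H-1}\mathsf J(\Theta_t,P_{t+1},\Sigma_t).$$
The $P_t$ are bounded, because the gains $K(\Theta_t)$ stabilize the system. An optimal noise-free trajectory from a state $x$ thus has $\sum|z_t|^2\lesssim|x|^2$. By (3), products of the optimal closed-loop matrices $A_t+B_tK_t$ are bounded.

The Riccati maps satisfy
$$\begin{aligned}
\mathsf R_\Theta(P)-\mathsf R_\Theta(P')&=(A+BK)^\top(P-P')(A+BK'),\\
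\mathsf F_\Theta(\Sigma)-\mathsf F_\Theta(\Sigma')&=(A-ALC)(\Sigma-\Sigma')(A-AL'C)^\top.
\end{aligned}$$
Apply these with $P'=P(\Theta_t)$ and $\Sigma'=\Sigma(\Theta_t)$, which change by $O(\Delta_t)$ per step. Unroll the first identity backward and the second forward. In each, the unprimed products are bounded and the primed products decay geometrically. Therefore
$$\sum_{t=s}^{s+H-1}\big(\|P_{t+1}-P(\Theta_t)\|+\|\Sigma_t-\Sigma(\Theta_t)\|\big)\lesssim1+\Delta_{[s,s+H-1]}.$$
The function $\mathsf J$ is Lipschitz on the compact range of its arguments, and the claim follows. ∎

## Appendix C: Proof of Lemma 3

In a stage, $|z_t|\le\beta_t$ at every step except possibly a failing one. So if stage $j$ succeeds, then $r_{s'}\le j^2$.

**Step 1: a finite family suffices.** Each $\Theta\in\mathcal K$ is stabilized by some $\mathrm{LQG}(\Theta^{(i)})$. A quadratic Lyapunov function for that loop remains valid near $\Theta$. By compactness, there are $k_0$ and $\delta>0$ with the following property. For each $\Theta\in\mathcal K$, one of the first $k_0$ controllers exponentially stabilizes every plant sequence that stays within $\delta$ of $\Theta$, with uniform constants. Increase $\lambda$ so that it is also a decay rate for these loops.

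**Step 2: a stage of a suitable level rarely fails.** Fix a large level $k\ge k_0$. Consider a stage $j$ of this level, with $j$ large in terms of $k$. Then
$$a_{t+1}\ge(1-2/k)\,a_t\ge\max\{\sqrt\lambda,\tfrac12\}\,a_t,$$
and $a_{t+1}\ge ka_t/2$ after an alarm. Consider the event
$$|x_s|\le\frac{\beta_s}{jk},\qquad|w_t|\le\frac{\beta_t}{jk}\quad(s\le t<s').$$
We have $\beta_s\ge j^2r_s$, and the $\beta_t$ are distinct integers that are at least $j^2$. By Lemma 2 and Gaussian tail bounds, the event has probability $1-O_k(e^{-c_kj^2})$. We show that the stage succeeds on it. The constants $c_2,c_3,c_4$ below do not depend on $k$ or $j$.

First, $|x_t|\le c_2a_t$ and $|z_t|\le2a_{t+1}$ throughout the stage, by induction. The first bound follows from (3) and the second bound at earlier times. If there is no alarm at $t$, then $|z_t|\le a_t\le2a_{t+1}$. If there is one, then $|z_t|=|C_tx_t|\le ka_t\le2a_{t+1}$ for large $k$.

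After an alarm, $|x_{t+1}|\le\|A_t\|c_2a_t+a_t$. So each controller is switched on at a time $t$ with $|x_t|\le c_3a_t/k$. Suppose the plant stays within $\delta$ of some $\Theta\in\mathcal K$ while the controller assigned to $\Theta$ in Step 1 is in use. That controller then proposes $|z_t|\le c_4a_t/k$, and for $k\ge c_4$ it raises no alarm. This fixes $k$.

It follows that any $k$ consecutive turns that all end in an alarm span a variation greater than $\delta$. An interval $[t_0,t]$ therefore contains at most $k(1+\Delta_{[t_0,t]}/\delta)$ alarms. Let $t_0\le t$ be the last time with $\gamma_{t_0}=1$. If $\gamma_{t+1}>1$, then
$$\gamma_{t+1}\le(1-1/k)^{t+1-t_0}\,(2k)^{k(1+(b+\epsilon_0(t-t_0))/\delta)}.$$
Decrease $\epsilon_0$ so that $(1-1/k)(2k)^{k\epsilon_0/\delta}\le1$. Then $\gamma_{t+1}\le\bar\gamma:=(2k)^{k(1+b/\delta)}$ and $|y_t|\le ka_t\le k\bar\gamma\beta_t/j$. So the stage succeeds once $j\ge k\bar\gamma$.

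**Step 3: moments.** Level $k$ recurs periodically in $j$. Hence the index $j^*$ of the successful stage satisfies $\mathbb P(j^*\ge j)\lesssim e^{-cj^2}$, whatever the history. Since $r_{s^+}\le(j^*)^2$, the tail bound follows.

Let $Z_j$ be the duration of stage $j$ plus the largest value of $r_t$ from its start to its end. Put $Z_j=0$ if the stage is not reached, and let $Z_0$ be the value of $r_t$ when Recover starts. Both the duration and $\beta_t$ are at most $2j^2Z_{j-1}$. By (4), $\|Z_j\|_8\le c_5j^2\|Z_{j-1}\|_8$ for a constant $c_5$. Hölder's inequality gives
$$\Big\|\sum_{j\ge1}Z_j\Big\|_4\le\sum_{j\ge1}\|Z_j\|_8\,\mathbb P(j^*\ge j)^{1/8}\lesssim Z_0\sum_{j\ge1}c_5^j(j!)^2e^{-cj^2/8}\lesssim Z_0.$$
The cost of the call is at most $(\sum_{j\ge1}Z_j)^3$. ∎

## Appendix D: Proof of Lemma 4

Constants may depend on $\mathcal B$. Consider the probe run for all $\ell$ steps with no rule for quitting. It agrees with the actual probe until that one stops, and costs at least as much. Given $\mathcal F_s$, it is a Gaussian process. We compute $\hat m$ from this version.

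**(a)** The plants that are close to some member of $\mathcal B$ form a compact set on which the loop is stable. For small $\Delta$, the time-varying loop is therefore uniformly exponentially stable.

By Lemma 2, the vectors $\zeta_t=(x_t,\bar x_t,e_t,v_t)$ have means $O(h\lambda^{t-s})$ and cross-covariances $O(\lambda^{|t-t'|})$, for some $\lambda<1$. By (5), the expected cost is $O(\ell+h^2)=O(\ell)$.

Couple $\zeta_t$ with the stationary process of the plant frozen at $\Theta_s$, using the same $v_t$ and the same standardized noise. Their $L^2$ distance is $O(h\lambda^{t-s}+\Delta)$. So the lag-$i$ entries of $\hat m$ have bias $O(\Delta+(h^2+i)/\ell)$.

Each entry of $\ell\hat m$ is a quadratic form in the stacked Gaussian vector $(\zeta_t)$. Its symmetric matrix has operator norm at most $1$ and squared Frobenius norm at most $\ell$. The stacked vector has a covariance of bounded operator norm and a mean of norm $O(h)$. The form therefore has variance $O(\ell+h^2)=O(\ell)$.

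A polynomial $f$ of degree two in Gaussian variables satisfies $\|f\|_a\le(a-1)\|f\|_2$ for $a\ge2$ (Janson, 1997, Chapter 5). Summing over entries with the weights $1/i!$ gives
$$\big\|\,\|\hat m-\mathbb E\hat m\|_*\big\|_a\lesssim a\,\ell^{-1/2}.$$
This yields the exponential tail. Since $h^2/\ell\lesssim\ell^{-1/2}$, we may take $Z=\|\hat m-\mathbb E\hat m\|_*+O(\ell^{-1/2})$.

**(b)** If $\Delta>c_{\mathcal B}$, the claim holds with $Z=0$, because $D\le1$. If (a) applies, it follows from the triangle inequality. In the remaining case, $\|G(\Theta_s)-G(\Theta')\|_*>2\kappa$ for all $\Theta'\in\mathcal B$, and the loop may be unstable.

Let $I_t$ indicate that the actual probe takes step $t$. Let $G_{t,i}$ be the response of $e_{t+i}$ to $v_t$ in the time-varying loop. For a constant $c_6$, we have $\|G_{t,i}-G_i(\Theta_s)\|\le c_6^{i+1}\Delta$. Define
$$X_{t,i}=I_t\,(e_{t+i}v_t^\top-G_{t,i}).$$
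This has mean zero given $x_s$ and all noises before time $t$. It is determined by $x_s$ and the noises up to time $t+i$. So $X_{t,i}$ and $X_{t',i}$ are orthogonal when $|t-t'|>i$.

On $\{I_t=1\}\in\mathcal F_t$, the guard gives $r_t\le h$ and $|\bar x_t|\lesssim h$. After enlarging $c_6$, Lemma 2 yields $\mathbb E\|X_{t,i}\|^2\le c_6^{i+1}h^2$. Consequently
$$Z'=\sum_{i\ge0}\frac1{i!}\Big\|\frac1\ell\sum_tX_{t,i}\Big\|\qquad\text{satisfies}\qquad\mathbb EZ'^2\lesssim\frac{h^2}\ell\lesssim\ell^{-1/2}.$$
If the probe is completed, then $\|\hat G-G(\Theta_s)\|_*\le Z'+O(\Delta+1/\ell)$. For every $\Theta'\in\mathcal B$, this gives
$$2\kappa<\|\hat m-m(\Theta')\|_*+Z'+O(\Delta+1/\ell).$$
Finally, $Z'\le\kappa+Z'^2/\kappa$ and $D(\Theta_s,\Theta')=\kappa$. The claim follows with $Z=Z'^2/\kappa+O(1/\ell)$. ∎
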